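\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cp}{\mathbin{\square}}

\title{Optimal broadcasting in high-dimensional product networks with faulty nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The processors of a parallel computer are often wired as a hypercube, a mesh or a torus. Suppose that each processor works independently with a fixed probability $p$, that nobody knows which ones do, and that an informed processor can call one neighbor per step. How long does it take to bring a message to every processor that can be reached?

We answer this question, up to a factor $1+o(1)$, for every Cartesian product of $n\to\infty$ connected graphs of bounded size. With high probability the optimal time is asymptotic to $\sup_{z\ge1}\log W(z)/\log(1+pz)$, where $W$ is the generating function of the distances from the source. In particular, the hypercube with $N$ nodes attains the time $\log N/\log(1+p)$, which Grinshpon and Gurel-Gurevich showed to be optimal for the complete network. For $p<1$, so do networks with asymptotically the least degree that keeps the working nodes connected. For $p=1$ the formula gives the asymptotic telephone broadcast time of the powers of any connected graph. We also show that Barak's cyclic algorithm is asymptotically optimal among oblivious algorithms.
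\end{abstract}

\section{Introduction and results}

Consider a connected network $G$ with $N$ nodes, one of which, the \emph{source}, holds a message. The source is \emph{active}, and every other node is active independently with probability $p$. In each step, every informed node may call one neighbor, which becomes informed if it is active. The goal is to inform all the \emph{reachable} nodes, those joined to the source by a path of active nodes, with high probability (that is, with probability $1-o(1)$ as the network grows).

Grinshpon and Gurel-Gurevich \cite{GG} solved this problem for the complete network, where the optimal time is $(1+o(1))\log N/\log(1+p)$. There the only obstacle is that the informed set grows by a factor of at most $1+p$ per step. In a sparse network the message must also travel, and the same calls have to provide both the growth and the movement. We determine the combined cost for a class of networks that contains the hypercubes and the high-dimensional meshes and tori of bounded side.

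An \emph{$s$-product of dimension $n$} is a Cartesian product $G=H_1\cp\cdots\cp H_n$ of connected graphs, each having between $2$ and $s$ nodes. The factors need not be equal or regular, and the source is arbitrary. Let $d(v)$ be the distance of $v$ from the source, and define
\begin{equation}\label{tau}
W_G(z)=\sum_{v\in G}z^{d(v)},\qquad
\tau_p(G)=\sup_{z\ge1}\frac{\log W_G(z)}{\log(1+pz)} .
\end{equation}
At $z=1$ the ratio is $\log N/\log(1+p)$, while larger $z$ give more weight to distant nodes. For fixed $s$ and $p$, both $\tau_p(G)$ and $\log N$ are of order $n$.

Our main construction is the \emph{product algorithm}. It sets aside $n^{o(1)}$ coordinates as scratch space. By moving in these coordinates once in a while, the branches of the broadcast avoid one another, and the remaining calls are free to move in useful directions. Small subnetworks, which we call cells, regularly restore the branches lost to faults. A short final phase finds the nodes that were missed.

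\begin{thm}\label{upper}
Fix $s\ge2$ and $0<p\le1$, and let $G$ be an $s$-product of dimension $n$. There is a deterministic algorithm which, with high probability, informs all reachable nodes within
$$\tau_p(G)+O\big(n/(\log n)^{1/4}\big)$$
steps. Each call carries at most $(\log N)^{O(1)}$ bits besides the message.
\end{thm}

This time cannot be improved, even by a central controller that sees the outcome of every call.

\begin{thm}\label{lower}
Under the same assumptions, any algorithm needs, with high probability, at least $\tau_p(G)-O(\log n)$ steps to inform all reachable nodes.
\end{thm}

The optimal time is therefore $(1+o(1))\tau_p(G)$. Since $W_G=\prod_iW_{H_i}$, it is easy to evaluate. For the hypercube, the missing links cost nothing to first order.

\begin{thm}\label{cube}
Fix $s\ge2$ and $0<p\le1$. On the Hamming graph $K_s^n$, and in particular on the hypercube $K_2^n$, the optimal time for informing all reachable nodes with high probability is $(1+o(1))\frac{\log N}{\log(1+p)}$. If $s(1-p)^{s-1}<1$, which for the hypercube means $p>1/2$, then with high probability all active nodes are informed in this time.
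\end{thm}

Other factors allow us to optimize the degree and the time together, including both leading constants.

\begin{thm}\label{sparse}
Fix $0<p<1$ and $0<\epsilon<1$. There is a graph $H$ such that $H^n$ has maximum degree at most $(1+\epsilon)\frac{\log N}{-\log(1-p)}$, and with high probability all of its active nodes can be informed in $(1+o(1))\frac{\log N}{\log(1+p)}$ steps. In any network of maximum degree at most $(1-\epsilon)\frac{\log N}{-\log(1-p)}$, with high probability some active node is not reachable.
\end{thm}

The supremum in \eqref{tau} is not always at $z=1$. For example, the torus $C_5^n$ is asymptotically as fast as the complete network exactly when $p\le p_*\approx0.857$. The formula has content even without faults. Recall that in the \emph{telephone model} all nodes work, and each takes part in at most one call per step.

\begin{cor}\label{telephone}
Let $H$ be a fixed connected graph with at least two nodes and with source $o$. The telephone broadcast time of $H^n$ from $(o,\dots,o)$ is $(\tau_1(H)+o(1))n$.
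\end{cor}

For $C_5^n$ this is about $2.336n$. In comparison, the diameter is $2n$, the doubling bound is $n\log_25\approx2.322n$, and treating the coordinates one at a time takes $3n$ steps.

Lastly, call an algorithm \emph{oblivious} if the neighbor that a node calls at a given step, should it be informed by then, is chosen in advance, possibly at random. Only the final phase of the product algorithm is not oblivious, and this cannot be avoided.

\begin{thm}\label{oblivious}
Fix $0<p<1$. On any network with $N$ nodes, any oblivious algorithm needs, with high probability, at least
$$(1-o(1))\Big(\frac1{\log(1+p)}+\frac1{-\log(1-p)}\Big)\log N$$
steps to inform all active nodes. For fixed $s$ with $s(1-p)^{s-1}<1$, an oblivious algorithm on $K_s^n$ matches this bound up to a factor $1+o(1)$.
\end{thm}

This bound is the running time found in \cite{GG} for Barak's cyclic algorithm on the complete network. That algorithm is oblivious if nodes informed during its second phase also follow its schedule, which can only help. So it is asymptotically the best oblivious algorithm.

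Note that our upper bounds let the dimension grow while the factors stay bounded. They say nothing about tori of fixed dimension and growing side. As in \cite{GG}, a node may receive several calls in one step, except in Corollary \ref{telephone}.

\section{Related Works}

Broadcasting without faults is surveyed in \cite{FL,HHL}, and broadcasting with faults in \cite{Pelc}. Algorithms of logarithmic time for complete networks with faulty nodes appear in \cite{DP,DDMM}. The closest work is \cite{GG}, which found the optimal constant for the complete network. We take from it the model and the plan of following a growth phase with a short adaptive phase organized in small groups.

For sparse networks with random node faults, the earlier results we know of determine the time up to a constant factor. Chlebus, Diks and Pelc obtained time $O(\log N)$ on specially built networks with $O(N\log N)$ links \cite{CDP1}, and on the hypercube when the fault probabilities are small \cite{CDP2}. They also allow faulty links, which we do not. H{\aa}stad, Leighton and Newman \cite{HLN} showed that a hypercube with random faults can emulate a fault-free one with constant slowdown. Routing in faulty hypercubes is studied in \cite{ABOW}. Bypassing faults along many disjoint short paths, as in our Lemma \ref{pair}, is a standard idea in this literature.

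Without faults, at most $\binom td$ nodes are informed through a chain of $d$ calls in $t$ steps. This count is a classical source of lower bounds (see, for example, \cite{KMPS}). Lemma \ref{potential} combines it with the branching process bound of \cite{GG}. Our main work is to show that the resulting bound is attained. Whether a branching process bound is sharp on a product graph has also been asked for first-passage percolation, by Fill and Pemantle \cite{FP} for the hypercube and by Martinsson \cite{Mar} for Cartesian powers. Zhang \cite{Zhang} determined the cover times of branching random walks on Hamming graphs. These papers analyze a given random process, whereas we optimize over algorithms. Lemma \ref{labels} uses the second moment method for paths that stay below a line, familiar from the work of Bramson \cite{Bramson}, and the cyclic shift argument of Dvoretzky and Motzkin \cite{DM}.

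\section{Preliminaries}

A node of $H_1\cp\cdots\cp H_n$ is a tuple with one coordinate in each factor. Two nodes are adjacent if they differ in exactly one coordinate and are adjacent in that factor. The coordinates of the source serve as roots of the factors. We write $o$ for the root of any product of factors, and define $d$, $W$ and $\tau=\tau_p$ relative to it. The empty product is a single node. Thus $\tau(A)\le t$ means that $W_A(z)\le(1+pz)^t$ for all $z\ge1$.

Nodes know $G$, $p$ and the source. Each call carries the step number and may carry other data. The caller is not told whether the call succeeded. A node informed in one step can call from the next step on.

Logarithms are natural, and $[j]=\{1,\dots,j\}$. We assume that $n$ is large. Constants depend only on $s$ and $p$, and the value of $c>0$ may change from line to line. Fix $C_0$ such that
\begin{equation}\label{C0}
sz^s\le(1+pz)^{C_0}\qquad\text{for all }z\ge1 .
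\end{equation}
Every factor satisfies $W_{H_i}(z)\le sz^s$, so $n\le\tau(G)\le C_0n$. We use the parameters
$$r=\lceil4\log_2n\rceil,\qquad k=\lceil r^{1/4}\rceil,\qquad \ell=\lceil r^{3/4}\rceil,\qquad K=\ell2^\ell+\ell+1=n^{o(1)} .$$

A \emph{schedule} specifies, for each node and step, at most one neighbor to call. When it is run, every informed node makes its specified calls. A \emph{scheduled walk} is a walk whose edges are specified calls at strictly increasing steps. Write $u\Rightarrow v$ if there is a scheduled walk from $u$ to $v$ all of whose nodes are active. In particular, $u\Rightarrow u$ means that $u$ is active. If $u$ is informed at the start and $u\Rightarrow v$, then $v$ is informed at the end, and any data held by $u$ can be forwarded to $v$.

When estimating probabilities for our own schedules, we let the source be active with probability $p$ like any other node. Conditioning on its being active multiplies the probability of failure by at most $1/p$.

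All our lower bounds on time rest on the following estimate.

\begin{lem}\label{potential}
For $z\ge1$, let $\Phi_t(z)$ be the sum of $z^{d(v)}$ over the nodes informed after $t$ steps. For any network and any algorithm, $\E[\Phi_t(z)]\le(1+pz)^t$.
\end{lem}
\begin{proof}
Condition on the random choices of the algorithm and on the outcomes of the first $t$ steps. Apart from the source, each node that has not been called is still active independently with probability $p$, and only these nodes can become newly informed. The next call of an informed node $u$ therefore adds at most $pz^{d(u)+1}$ to the sum in expectation. Hence $\E[\Phi_{t+1}]\le(1+pz)\E[\Phi_t]$, and $\Phi_0=1$.
\end{proof}

\section{The Mixing Algorithm}

We start with a slow but reliable way to communicate inside small subnetworks. A \emph{sweep} of a set $I$ of coordinates is a schedule of $s|I|$ steps in which every node calls all of its neighbors in those coordinates.

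\begin{lem}\label{pair}
Every $s$-product of dimension $r$ has a schedule of $O(rk)$ steps such that, for all nodes $u,v$,
$$\Pr(u\text{ and }v\text{ are active and }u\not\Rightarrow v)\le e^{-ck} .$$
\end{lem}
\begin{proof}
Fix a set $I$ of $k$ coordinates. For $j=1,\dots,r$ perform $3s$ sweeps of $I\cup\{j\}$, and end with one sweep of $I$.

Let $u=v_0,\dots,v_L=v$ be a shortest path that corrects the coordinates in increasing order. It has fewer than $s$ edges in each coordinate. Let $D_i$ consist of $v_i$ and its neighbors in the coordinates of $I$, so $|D_i|\le sk$.

Suppose that $v_i$ and $v_{i+1}$ differ in coordinate $j$, and let $w\in D_i$. The nodes $w,v_i,v_{i+1}$ agree in at least $k-2$ coordinates $e\in I$. For each such $e$, replace their common value by an adjacent one, obtaining $w^e,v_i^e,v_{i+1}^e$. Then $w,w^e,v_i^e,v_{i+1}^e$ leads from $w$ into $D_{i+1}$ within three sweeps of $I\cup\{j\}$ (the middle nodes coincide if $w=v_i$). The sets $\{w^e,v_i^e,v_{i+1}^e\}$ are disjoint for different $e$. So the probability that none of them is entirely active is at most $(1-p^3)^{k-2}$.

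There are at most $s^2rk$ pairs $(i,w)$, and $s^2rk(1-p^3)^{k-2}\le e^{-ck}$. If no pair fails and $u$ is active, there is an active scheduled walk from $u$ through $D_1,\dots,D_L$. The last sweep extends it to $v$.
\end{proof}

Let $F_1$ be the product of the first $r$ factors of $G$, let $F_2$ be the product of the next $r$, and let $F=F_1\cp F_2$. Then $n^4\le|F_1|,|F_2|\le n^{O(1)}$. Fixing all the other coordinates partitions $G$ into copies of $F$, which we call \emph{cells}. The \emph{position} of a node is its component in $F$. Two cells are adjacent if an edge joins them, in which case their nodes of equal position are adjacent. The copies of $F_1$ in a cell are its \emph{rows}, and the copies of $F_2$ are its \emph{columns}.

To \emph{mix} is to run the schedule of Lemma \ref{pair} in all rows, then in all columns, and then in all rows again. This takes $O(rk)$ steps.

Two nodes $u,v$ of a row are \emph{linked} if $u\Rightarrow v$ and $v\Rightarrow u$ under the row schedule. Put $\eta=p^2/10$. A node is \emph{good} if it is linked to at least $(p-\eta)|F_1|$ nodes. It is \emph{covered} if it is good or has a good neighbor in its row. Good nodes are active, while covered nodes need not be. Both properties depend only on the faults in the node's own row.

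\begin{lem}\label{good}
A given node is active but not good with probability at most $e^{-ck}$, and uncovered with probability at most $e^{-ck}$. In particular, it is good with probability at least $p-e^{-ck}\ge p/2$.
\end{lem}
\begin{proof}
If $v$ is active but not good, then either its row has fewer than $(p-\eta/2)|F_1|$ active nodes, or at least $\eta|F_1|/2$ active nodes of the row are not linked to $v$. The first case has probability at most $e^{-cn^4}$, by Hoeffding's inequality. The second has probability at most $4e^{-ck}/\eta$, by Lemma \ref{pair} and Markov's inequality.

If $v$ is uncovered, then its neighbors in the row are all inactive, or one of them is active but not good. This has probability at most $(1-p)^r+sre^{-ck}$. Decreasing $c$ gives both bounds.
\end{proof}

Cells communicate by a one-step schedule called an \emph{exchange}. A cell has at most $sn$ adjacent cells. Choose one of its columns, and allot to each adjacent cell its own $n^2$ nodes of this column. Each of these nodes calls the node of the same position in the cell to which it is allotted.

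\begin{lem}\label{cells}
There are a constant $R$ and an integer $\Lambda=O(n/k)$ such that, with high probability, all of the following hold.
\begin{enumerate}
\item[(a)] The source is good, if it is active.
\item[(b)] Under mixing, $u\Rightarrow v$ for any two good nodes of the same cell.
\item[(c)] For every ordered pair of adjacent cells, the exchange contains a call from a good node of the first to a good node of the second.
\item[(d)] Every node has at most $\Lambda$ uncovered neighbors.
\item[(e)] On every path of $R$ distinct nodes, some node has an active covered neighbor.
\end{enumerate}
\end{lem}
\begin{proof}
Recall that $N\le s^n$. Part (a) follows from Lemma \ref{good}.

For (b), fix a cell and two of its rows $y,y'\in F_2$, possibly equal. The events that $(x,y)\Rightarrow(x,y')$ under the column schedule are independent for $x\in F_1$, and each has probability at least $p^2-e^{-ck}$. Except with probability $e^{-cn^4}$, at least $p^2|F_1|/2$ of them occur, and each of the two rows has at most $(p+\eta)|F_1|$ active nodes. With high probability this holds for all cells and rows. A good node is then linked to all but at most $2\eta|F_1|$ of the active nodes in its row. Let $u$ and $v$ be good nodes in rows $y$ and $y'$. As $4\eta<p^2/2$, there is an $x$ such that $u$ is linked to $(x,y)$, $(x,y)\Rightarrow(x,y')$, and $(x,y')$ is linked to $v$.

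For (c), the $n^2$ calls from one cell to the other involve $2n^2$ different rows. The probability that none joins two good nodes is at most $(1-p^2/4)^{n^2}$, and there are at most $snN$ pairs of adjacent cells.

For (d), a node has at most $sr$ neighbors in its own row. Its other neighbors, at most $sn$ in number, lie in different rows. The probability that $m$ or more of the latter are uncovered is at most $2^{sn}e^{-ckm}$. This is below $N^{-2}$ for some $m=O(n/k)$, and we take $\Lambda=m+sr$.

For (e), take $R=\lceil32p^{-1}\log s\rceil$. Each node has at least $n$ neighbors, and two nodes have at most $s$ in common. So $R$ distinct nodes have at least $Rn-sR^2\ge Rn/2$ neighbors altogether. By Chernoff's bound, fewer than $pRn/4$ of these are active with probability at most $e^{-pRn/16}\le s^{-2n}$. There are at most $s^n(sn)^R$ paths. Hence, with high probability, every path has a node with at least $pn/4>\Lambda$ active neighbors, and (d) shows that one of them is covered.
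\end{proof}

Suppose that (a)--(c) hold and all good nodes of some cell are informed. After an exchange and a mix, all good nodes of the adjacent cells are informed as well. In particular, all good nodes are reachable, and every cell contains one. This is enough for the lower bound.

\begin{proof}[Proof of Theorem \ref{lower}]
Choose $z\ge1$ with $W_G(z)\ge(1+pz)^{\tau(G)-1}$. A cell has at most $s^{2r}$ nodes and diameter at most $2sr$. So if every cell contains an informed node after $t$ steps, then \eqref{C0} gives
$$\Phi_t(z)\ge W_G(z)(sz^s)^{-2r}\ge(1+pz)^{\tau(G)-1-2C_0r} .$$
Take $t=\lfloor\tau(G)-(2C_0+1)r\rfloor$. By Lemma \ref{potential} and Markov's inequality, this event has probability at most $(1+p)^{1-r}=o(1)$. On the other hand, with high probability every cell contains a reachable node.
\end{proof}

\section{The Relay Algorithm}

Next we construct a schedule that runs at the optimal speed, but reaches each of its targets only with a small probability.

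Consider $\ell$ steps of broadcasting from one node, in which all calls go to different new nodes. The nodes that might be informed correspond to the sets $S\subseteq[\ell]$, where $S$ lists the steps at which the message was passed on along the way. Accordingly, let each nonempty $S\subseteq[\ell]$ be \emph{open} independently with probability $p$, and say that $S$ \emph{survives} if $S\cap[j]$ is open for every $j\in S$. The branch $S$ makes $|S|$ moves, so we want to give it a destination at distance at most $|S|$. The condition $\tau\le\ell$ lets us do this in a way that leaves every destination a reasonable chance.

\begin{lem}\label{labels}
Let $A$ be a connected rooted graph with $\tau(A)\le\ell$. There is a random map $\varphi$ from the subsets of $[\ell]$ to $A$, independent of the open sets, such that always $d(\varphi(S))\le|S|$, and for every $x\in A$,
$$\Pr\big(\varphi(S)=x\text{ for some surviving }S\big)\ge(\ell+1)^{-3} .$$
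\end{lem}
\begin{proof}
The sequence $m_a=\binom\ell ap^a$, $0\le a\le\ell$, is log-concave. Let $m_{a_0}$ be a largest term. Set $z_{a_0}=1$, and $z_a=m_{a-1}/m_a\ge1$ for $a>a_0$. For $a\ge a_0$, the sequence $(m_jz_a^j)_j$ has a maximum at $j=a$, and therefore
\begin{equation}\label{M}
M_a:=(1+pz_a)^\ell z_a^{-a}\le(\ell+1)m_a .
\end{equation}

Define the \emph{class} of $x\in A$ to be $\max(d(x),a_0)$. It is at most $\ell$, since $z^{d(x)}\le(1+pz)^\ell$ for all $z\ge1$. Class $a_0$ has at most $W_A(1)\le M_{a_0}$ nodes, and a class $a>a_0$ has at most $W_A(z_a)z_a^{-a}\le M_a$ nodes.

Call $S$ \emph{late} if $|S\cap[j]|\le j|S|/\ell$ for all $j$. Every set has a late cyclic shift, obtained by starting just after a $j$ that maximizes $|S\cap[j]|-j|S|/\ell$. So at least $\binom\ell a/\ell$ sets of size $a$ are late. Independently for each late set of size $a\ge a_0$, assign to it at most one node, choosing each node of class $a$ with probability $1/M_a$. Let $\varphi(S)$ be the node assigned to $S$, or the root if there is none. Then $d(\varphi(S))\le|S|$.

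Fix $x$, let $a$ be its class, and write $z=z_a$ and $M=M_a$. The class is not empty, so $M\ge1$. Let $Z$ count the surviving sets to which $x$ is assigned. By \eqref{M},
$$\E[Z]\ge\frac{m_a}{\ell M}\ge\frac1{\ell(\ell+1)} .$$
Condition on a particular late set $S$ being counted. For another set $S'$ of size $a$, let $j\in\{0,\dots,\ell-1\}$ be the largest index with $S\cap[j]=S'\cap[j]$, and put $i=|S\cap[j]|$. The conditional probability that $S'$ is counted is at most $p^{a-i}/M$. Since $S$ is late, $a-i\ge a(\ell-j)/\ell$. The expected contribution of all the sets $S'$ with a given $j$ is thus at most
$$\frac1M\binom{\ell-j}{a-i}p^{a-i}\le\frac{(1+pz)^{\ell-j}z^{-(a-i)}}M\le\frac{M^{(\ell-j)/\ell}}M\le1 .$$
Hence $\E[Z^2]\le(\ell+1)\E[Z]$, and $\Pr(Z>0)\ge\E[Z]^2/\E[Z^2]\ge(\ell+1)^{-3}$.
\end{proof}

Two difficulties arise when we try to realize this inside a network. Different branches must use different nodes, and a branch learns its destination only after it has made its moves. We solve the first by recording each branch's history in the scratch coordinates. We solve the second by repeating the construction, and spending the moves of each repetition on destinations chosen earlier.

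Let $Q=\{0,1\}^K$ be the hypercube of dimension $K$.

\begin{lem}\label{relay}
Let $B=A_1\cp\cdots\cp A_\ell$, where each $A_i$ is an $s$-product with $\tau(A_i)\le\ell$. There is a random schedule on $B\cp Q$, independent of the faults and of fixed length $\ell^2+O(\ell)$, with the following property. For every $x\in B$, with probability at least $1/n$ there is a scheduled walk from $(o,0)$ to $(x,0)$ whose inner nodes are active and have a nonzero component in $Q$.
\end{lem}
\begin{proof}
Divide the coordinates of $Q$ into $\ell$ \emph{idle bits}, one \emph{tag bit} $(i,S)$ for each $i\in[\ell]$ and $S\subseteq[\ell]$, and an \emph{exit bit}, which comes last. Take independent maps $\varphi_1,\dots,\varphi_\ell$ from Lemma \ref{labels} for $A_1,\dots,A_\ell$. By a coordinate of $B$ we mean one of its factors of size at most $s$.

A \emph{history} is a sequence $h=(S_1,\dots,S_i)$ of subsets of $[\ell]$, with $0\le i\le\ell$. Its \emph{destination} is
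$$x_h=(\varphi_1(S_1),\dots,\varphi_i(S_i),o,\dots,o)\in B .$$
We shall define a node $v_h$ whose nonzero tag bits are exactly $(1,S_1),\dots,(i,S_i)$, starting with $(o,0)$ for the empty history. The \emph{debt} of $h$ is the distance from the $B$-component of $v_h$ to $x_h$.

\emph{Branching.} Let $h$ have length $i<\ell$. We choose $\ell$ moves at $v_h$, in $\ell$ different coordinates. If the $B$-component of $v_h$ differs from $x_h$ in at least $\ell$ coordinates, call $h$ \emph{busy}, pick $\ell$ of these coordinates, and in each take the first edge of a shortest path towards $x_h$. Otherwise, let the moves be the flips of the $\ell$ idle bits. Number the moves, and write $v_h+S$ for the result of applying those in $S\subseteq[\ell]$. Let $v_{(h,S)}$ be $v_h+S$ with the tag bit $(i+1,S)$ switched on.

The schedule begins with $\ell$ rounds of $\ell+1$ steps. Round $i+1$ treats all histories $h$ of length $i$ at once. In its step $j\le\ell$, each node $v_h+S$ with $S\subseteq[j-1]$ calls $v_h+(S\cup\{j\})$. In its last step, each node $v_h+S$ calls $v_{(h,S)}$. The tag bits of $v_h+S$ determine $h$, and its other coordinates then determine $S$. So these nodes are all different, and none is given two calls in one step.

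\emph{The debt is at most $s\ell$.} It is initially zero. In passing from $h$ to $(h,S)$, the destination moves a distance $d(\varphi_{i+1}(S))\le|S|$. If $h$ is busy, the node gets closer to $x_h$ by $|S|$, so the debt does not increase. If $h$ is not busy, its debt is at most $(s-1)\ell$ and increases by at most $\ell$.

\emph{Returning.} After round $\ell$, for every $h$ of length $\ell$, schedule a walk from $v_h$ that switches on the exit bit and then follows a shortest path in $B$ to $x_h$. We allow $1+s\ell$ steps for this. These walks are disjoint, because their tags differ. The schedule ends with $2\ell+1$ steps in which every node with a nonzero $Q$-component calls the neighbor obtained by clearing its first nonzero bit. At most $2\ell+1$ bits are on, so the walk from $v_h$ arrives at $(x_h,0)$. Between $v_h$ and $(x_h,0)$ it visits at most $(s+2)\ell+1$ nodes, all with the exit bit on.

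\emph{The probability.} Let $x=(x_1,\dots,x_\ell)$ with $x_i\in A_i$. We look for the walk one round at a time. Suppose that we have revealed $\varphi_1,\dots,\varphi_i$ and reached $v_h$, where $h$ has length $i<\ell$ and $x_h=(x_1,\dots,x_i,o,\dots,o)$. The nodes $v_h+S$ with $S\ne\emptyset$ are now determined, and none has been examined. Reveal which of them are active, and reveal $\varphi_{i+1}$. By Lemma \ref{labels}, with probability at least $(\ell+1)^{-3}$ we can continue through active nodes to some $v_h+S$ with $\varphi_{i+1}(S)=x_{i+1}$. Choose one such $S$. The unexamined node $v_{(h,S)}$ is active with probability $p$.

After $\ell$ rounds no node with the exit bit on has been examined. Hence the whole search succeeds with probability at least
$$\big(p(\ell+1)^{-3}\big)^\ell\,p^{(s+2)\ell+1}=e^{-O(\ell\log\ell)}\ge\frac1n .$$
Finally, the empty history is not busy, so each inner node of the walk has an idle bit, a tag bit or the exit bit on.
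\end{proof}

\section{The Product Algorithm}

The first $2r$ factors of $G$ form the cells. The next $K$ are the \emph{scratch factors}. In each of them we name the root $0$ and one of its neighbors $1$, which gives a copy of $Q$. The remaining factors are divided as follows.

\begin{lem}\label{groups}
The remaining factors can be partitioned into $g$ groups, whose products $A_1,\dots,A_g$ satisfy $\tau(A_i)\le\ell$, where $\ell$ divides $g$ and $g\ell\le\tau(G)+O(n/\ell)$.
\end{lem}
\begin{proof}
Let $\kappa$ be the number of isomorphism types of connected rooted graphs with at most $s$ nodes. Let $g$ be the least multiple of $\ell$ that is at least $\tau(G)/(\ell-\kappa C_0)$. Since $\tau(G)=O(n)$, the bound on $g\ell$ holds. Distribute the factors of each type as evenly as possible among the groups. By \eqref{C0}, for all $z\ge1$,
\[
W_{A_i}(z)\le W_G(z)^{1/g}(sz^s)^\kappa\le(1+pz)^{\tau(G)/g+\kappa C_0}\le(1+pz)^\ell .\qedhere
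\]
\end{proof}

Combine the groups, $\ell$ at a time, into \emph{blocks} $B_1,\dots,B_b$, where $b=g/\ell$. The algorithm has three phases.

The \emph{first phase} consists of a mix followed by $b$ stages. For stage $j$, observe that $G$ contains disjoint copies of $B_j\cp Q$, one for each position $y\in F$ and each value of the other blocks. Run the schedule of Lemma \ref{relay} in all these copies, and then mix. We use an independent sample of the random schedule for each pair $(j,y)$.

The \emph{second phase} consists of $sK$ repetitions of an exchange followed by a mix.

\begin{lem}\label{growth}
The first two phases take $\tau(G)+O(n/k)$ steps. The samples can be fixed in advance so that, with high probability, these phases inform all good nodes.
\end{lem}
\begin{proof}
The stages take $b(\ell^2+O(rk))=g\ell(1+O(rk/\ell^2))$ steps, and $rk/\ell^2=O(1/k)$. Everything else takes $O(Krk)=n^{o(1)}$ steps. Lemma \ref{groups} now gives the running time.

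For $x_i\in B_i$, let $X(x_1,\dots,x_j)$ be the cell in which the first $j$ blocks have these values, and the later blocks and the scratch factors are at their roots. Suppose that $x_j\ne o$, and put $X=X(x_1,\dots,x_{j-1})$ and $X'=X(x_1,\dots,x_j)$. Call a position $y$ \emph{successful} if the nodes of position $y$ in $X$ and $X'$ are both good, and stage $j$ has a walk between them as in Lemma \ref{relay}.

The goodness of the two nodes depends on two rows whose scratch coordinates are zero. The existence of the walk depends on the sample $(j,y)$ and on nodes of position $y$ whose scratch coordinates are not all zero. So these three events are independent, and $y$ is successful with probability at least $p^2/(4n)$. The positions in one column, of which there are at least $n^4$, use different rows, different inner nodes and different samples. The probability that none of them is successful is therefore at most $e^{-p^2n^3/4}$. There are at most $N$ choices of $X'$, so with high probability each has a successful position. By averaging, we can fix the samples so that this remains true.

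Assume also the conclusions of Lemma \ref{cells}. The opening mix informs the good nodes in the cell of the source. We claim that after stage $j$ the good nodes of every cell $X(x_1,\dots,x_j)$ are informed. If $x_j=o$, this held already. Otherwise, a successful position carries the message to one good node of the cell, and the mix carries it to the rest. Thus the first phase informs the good nodes of all cells whose scratch coordinates are zero. Every cell is within distance $sK$ of such a cell, so the second phase informs all good nodes.
\end{proof}

Some reachable nodes may still be uninformed. Letting each node call all of its neighbors would cost at least $n$ further steps, so we first find out which neighbors need a call. The \emph{third phase} has four parts.

\begin{enumerate}
\item Run the row schedule twice. In the first run, the nodes informed at its start send out their names, and all names are forwarded. In the second, each informed node sends out the set of names it has collected, together with its own name, and all these records are forwarded. A node $v$ that was informed at the start now knows exactly which $u$ satisfy $v\Rightarrow u$ and $u\Rightarrow v$. If it is good, it declares itself so.

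\item Mix, forwarding the names of the nodes that declared themselves good. From these names, each such node computes the \emph{list} of the uncovered nodes of its cell.

\item Perform $R$ repetitions of an exchange followed by a mix, forwarding all lists.

\item Perform $R+1$ rounds of $sr+\Lambda$ steps. In each round, every informed node takes the lists it holds at the start of the round, and sends them to all its neighbors in its row and to all its neighbors that appear on them. It stops if the round runs out.
\end{enumerate}

\begin{lem}\label{repair}
Suppose that the conclusions of Lemma \ref{cells} hold and that all good nodes are informed. Then the third phase informs all reachable nodes.
\end{lem}
\begin{proof}
The nodes that declare themselves good are exactly the good nodes. By Lemma \ref{cells}(b), each of them learns the exact set of good nodes in its cell, so all lists are correct. By (b) and (c), after part 3 each good node holds the lists of all cells within distance $R$ of its own. By (d), every node has time for all its calls in part 4.

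Let $v$ be reachable. We claim that there is an active path $u_0,\dots,u_j=v$, with $0\le j\le R$, in which $u_0$ is covered and the other nodes are not. Take an active simple path from the source, which is covered, to $v$. If at most $R$ nodes follow its last covered node, we are done. Otherwise its last $R$ nodes are uncovered. By (e), one of them has an active covered neighbor, which we take as $u_0$.

Let $w$ be a good node that is $u_0$ or a neighbor of $u_0$ in its row. The cells of $u_1,\dots,u_j$ are within distance $R$ of the cell of $w$, so all these nodes appear on lists held by $w$. Therefore $u_0$ holds these lists after the first round of part 4, and by induction $u_i$ holds them, along with the message, after round $i+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix the samples as in Lemma \ref{growth}. The algorithm is then deterministic, and by Lemmas \ref{cells}, \ref{growth} and \ref{repair} it informs all reachable nodes with high probability. The third phase takes $O(rk+\Lambda)$ steps, so the total is $\tau(G)+O(n/k)$, and $k$ is of order $(\log n)^{1/4}$.

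The first two phases send only the message and the step number. In the third, each cell produces $n^{O(1)}$ bits of data, and these travel at most $2R+1$ cells away. So a call carries data from at most $(sn+1)^{2R+1}$ cells, which is $n^{O(1)}=(\log N)^{O(1)}$ bits.
\end{proof}

We turn to the consequences. Note that $\tau(H^n)=n\tau(H)$ when all coordinates of the source are equal.

\begin{proof}[Proof of Corollary \ref{telephone}]
When $p=1$ a deterministic algorithm involves no randomness, so Theorems \ref{upper} and \ref{lower} hold for it with certainty once $n$ is large. For each node other than the source, keep one of the earliest calls it receives, and delete all other calls. Every node is informed at the same time as before, and takes part in at most one call per step.
\end{proof}

\begin{lem}\label{connected}
Let $H$ be a fixed connected graph of minimum degree $\delta\ge1$, with $|H|(1-p)^\delta<1$. With high probability all active nodes of $H^n$ are reachable.
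\end{lem}
\begin{proof}
Every node has at least $\delta(n-r)$ neighbors in different rows. By Lemma \ref{good}, the probability that some node has no good neighbor is at most $|H|^n(1-p+e^{-ck})^{\delta(n-r)}=o(1)$. With high probability all good nodes are reachable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cube}]
Let $\alpha=\log s/\log(1+p)\ge1$. The function $(1+pz)^\alpha-1-(s-1)z$ is convex on $[0,\infty)$ and vanishes at $0$ and $1$, so it is nonnegative for $z\ge1$. Since $W_{K_s}(z)=1+(s-1)z$, we get $\tau(K_s)=\alpha$. Apply Theorems \ref{upper} and \ref{lower} and Lemma \ref{connected}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}]
Put $q=1-p$. Let $\beta$ be a large integer, and let $j$ be the largest integer with $\beta^jq^{2\beta-2}<1$, so $j\ge2$. Let $H$ be the undirected de Bruijn graph on words of length $j$ over $\beta$ letters: distinct words are adjacent if one is obtained from the other by deleting the first letter and appending a letter. Its diameter is at most $j$. A word has $\beta$ shifts in each direction, and at most one word is a shift of both kinds, so the degrees lie between $2\beta-2$ and $2\beta$. In particular, Lemma \ref{connected} applies.

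By the choice of $j$, we have $\log|H|\ge(2\beta-2)\log(1/q)-\log\beta$. So for large $\beta$ the maximum degree of $H^n$ is at most $2\beta n\le(1+\epsilon)\log N/\log(1/q)$.

Let $\alpha=j\log\beta/\log(1+p)$. If $\log\beta\ge2$, then $\alpha p/(1+p)\ge j$. The weighted inequality of arithmetic and geometric means gives $1+pz\ge(1+p)z^{p/(1+p)}$. Hence $(1+pz)^\alpha\ge\beta^jz^j\ge W_H(z)$ for $z\ge1$. Thus $\tau(H^n)=\log N/\log(1+p)$, and Theorem \ref{upper} gives the first assertion.

A network of maximum degree $\Delta\le(1-\epsilon)\log N/\log(1/q)$ has at least $N/(\Delta^2+1)$ nodes with disjoint closed neighborhoods. At most one of these neighborhoods contains the source. In each of the others, independently and with probability at least $pN^{-1+\epsilon}$, the center is the only active node. With high probability this happens at least once.
\end{proof}

For the torus in the introduction, $W_{C_5}(z)=1+2z+2z^2$. The ratio of the derivatives of $\log W_{C_5}(z)$ and $\log(1+pz)$ is
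$$\rho(z)=\frac{(2+4z)(1+pz)}{p(1+2z+2z^2)} .$$
Its derivative has the sign of $2p-8(1-p)z-(8-4p)z^2$, which is negative for $z\ge1$. So the supremum in \eqref{tau} is at $z=1$ exactly when $\rho(1)\le\log5/\log(1+p)$. This is the condition $6(1+p)\log(1+p)\le5p\log5$, or $p\le p_*\approx0.857$. For $p=1$ the supremum is attained near $z=1.67$, and is approximately $2.336$.

\section{The Oblivious Algorithm}

An oblivious algorithm cannot find out which nodes were missed, so it has to schedule many calls to every node. The next lemma shows that the time for these calls is added to the time for growth. Throughout this section $q=1-p>0$.

\begin{lem}\label{missed}
Fix $0<\epsilon<1$, and let
$$t=\Big\lceil\frac{(1-\epsilon)\log N}{\log(1+p)}\Big\rceil,\qquad m=\Big\lceil\frac{(1-\epsilon)\log N}{\log(1/q)}\Big\rceil .$$
With probability $1-o(1)$, uniformly over all networks with $N$ nodes and all schedules, some active node is uninformed after $t+m$ steps.
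\end{lem}
\begin{proof}
Let $U_v$ consist of $v$ and the nodes scheduled to call it in steps $t+1,\dots,t+m$. At most $mN$ calls are scheduled in these steps, so at least $N/(m+1)$ nodes $v$ have $|U_v|\le m+1$. Each node lies in at most $m+1$ of the sets $U_v$. We can therefore choose greedily at least $N/(m+1)^3$ disjoint sets $U_v$, each of size at most $m+1$.

By Lemma \ref{potential} with $z=1$, the expected number of calls actually made in the first $t$ steps is $O(N^{1-\epsilon})$. With high probability, then, at least half of the chosen sets contain neither the source nor a node called in those steps. Condition on such an outcome of the first $t$ steps. In each of these sets, independently and with probability at least $pq^m\ge pqN^{-1+\epsilon}$, the node $v$ is active and all other nodes are inactive. As $N^\epsilon/(m+1)^3\to\infty$, with high probability this happens for some $v$. That node receives no call in the first $t+m$ steps.
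\end{proof}

\begin{proof}[Proof of Theorem \ref{oblivious}]
For the lower bound, condition on the random choices of the algorithm, apply Lemma \ref{missed}, and let $\epsilon$ tend to $0$ slowly.

For the upper bound, identify the nodes of $K_s^n$ with $\mathbb Z_s^n$. The first two phases of the product algorithm form a schedule. By Lemma \ref{growth} and the proof of Theorem \ref{cube}, with high probability they inform all good nodes in $(1+o(1))\log N/\log(1+p)$ steps.

Let $m=\lceil(1+\epsilon)\log N/\log(1/q)\rceil$. Since $sq^{s-1}<1$, for small fixed $\epsilon>0$ we have $m\le(s-1)(n-r)$. So there are distinct vectors $e_1,\dots,e_m$, each with exactly one nonzero coordinate, which is not among the first $r$. Add $m$ steps to the schedule, in the $i$-th of which every node $v$ calls $v+e_i$. The $m$ scheduled callers of a node lie in different rows. By Lemma \ref{good}, the probability that some node has no good caller is at most $N(q+e^{-ck})^m=N^{-\epsilon+o(1)}$. Letting $\epsilon$ tend to $0$ slowly completes the proof.
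\end{proof}

\begin{thebibliography}{99}

\bibitem{ABOW} O. Angel, I. Benjamini, E. Ofek and U. Wieder, \emph{Routing complexity of faulty networks}, arXiv:math/0407185 (2004).

\bibitem{Bramson} M. Bramson, \emph{Maximal displacement of branching Brownian motion}, Communications on Pure and Applied Mathematics 31 (1978), 531--581.

\bibitem{CDP1} B. S. Chlebus, K. Diks and A. Pelc, \emph{Sparse networks supporting efficient reliable broadcasting}, Nordic Journal of Computing 1 (1994), 332--345.

\bibitem{CDP2} B. S. Chlebus, K. Diks and A. Pelc, \emph{Reliable broadcasting in hypercubes with random link and node failures}, Combinatorics, Probability and Computing 5 (1996), 337--350.

\bibitem{DP} K. Diks and A. Pelc, \emph{Optimal adaptive broadcasting with a bounded fraction of faulty nodes}, Algorithmica 28 (2000), 37--50.

\bibitem{DDMM} B. Doerr, C. Doerr, S. Moran and S. Moran, \emph{Simple and optimal randomized fault-tolerant rumor spreading}, Distributed Computing 29 (2016), 89--104.

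\bibitem{DM} A. Dvoretzky and T. Motzkin, \emph{A problem of arrangements}, Duke Mathematical Journal 14 (1947), 305--313.

\bibitem{FP} J. A. Fill and R. Pemantle, \emph{Percolation, first-passage percolation and covering times for Richardson's model on the $n$-cube}, Annals of Applied Probability 3 (1993), 593--629.

\bibitem{FL} P. Fraigniaud and E. Lazard, \emph{Methods and problems of communication in usual networks}, Discrete Applied Mathematics 53 (1994), 79--133.

\bibitem{GG} Y. Grinshpon and O. Gurel-Gurevich, \emph{Optimal broadcasting in networks with faulty nodes}, arXiv:1709.04885 (2017).

\bibitem{HLN} J. H{\aa}stad, T. Leighton and M. Newman, \emph{Fast computation using faulty hypercubes}, Proc. 21st ACM Symposium on Theory of Computing (1989), 251--263.

\bibitem{HHL} S. M. Hedetniemi, S. T. Hedetniemi and A. L. Liestman, \emph{A survey of gossiping and broadcasting in communication networks}, Networks 18 (1988), 319--349.

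\bibitem{KMPS} R. Klasing, B. Monien, R. Peine and E. St\"ohr, \emph{Broadcasting in butterfly and de Bruijn networks}, Discrete Applied Mathematics 53 (1994), 183--197.

\bibitem{Mar} A. Martinsson, \emph{First-passage percolation on Cartesian power graphs}, Annals of Probability 46 (2018), 1004--1041.

\bibitem{Pelc} A. Pelc, \emph{Fault-tolerant broadcasting and gossiping in communication networks}, Networks 28 (1996), 143--156.

\bibitem{Zhang} Z. Zhang, \emph{Precise cover times for branching random walks on Hamming graphs: (iterated) logarithmic corrections}, arXiv:2607.23791 (2026).

\end{thebibliography}
\end{document}
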